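# DECOY: Baiting a Coalition That Collects Its Members' Keys

Claude

*Autonomous unpublished manuscript*

## Abstract

Baiting protocols such as TRAP protect consensus against a coalition of $k$ rational and $t$ Byzantine players that exceeds the Byzantine threshold $t_0$. They pay rational members to betray the coalition, and they count on these members being able to act during the attack. A coalition can take this ability away by collecting its members' keys first. We show that if keys are the only means of authentication and can be checked, then no deposit makes baiting work.

We then determine what baiting costs when a team of members may hand over fake credentials. For $t\le t_0$ and $n-2t_0\le k+t<n-t_0$, we prove a lower bound on the deposit of every protocol, using Hilton's theorem on cross-intersecting families. Our protocol, DECOY, meets this bound exactly whenever $n>k+t+\frac32t_0$. It assumes a trusted setup, ideal signatures and an ideal memoryless oracle that stands for threshold cryptography. For $n=3t_0+1$, its range is $k+t\le n/2$. With at least three possible decisions, the least deposit that covers this range is $(6+o(1))\mathcal G/t_0$, where $\mathcal G$ is the gain from a disagreement.

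## 1 Introduction and Background

Consider $n$ players who run a partially synchronous consensus protocol that tolerates $t_0<n/3$ Byzantine faults. Any $n-2t_0$ of them can cause a disagreement by showing different faces to the two sides of a network partition [10]. In a blockchain, this lets them spend the same coins twice.

Ranchal-Pedrosa and Gramoli [16] proposed to fight such a coalition from within. In their protocol, TRAP, every player places a deposit. Some rational members play along with the attack and then expose it. They are paid out of the deposits of the others.

Now suppose that the coalition has a *broker*, for instance one of its Byzantine members. The broker asks every member for its secret key and attacks alone, while the network keeps the members isolated. A member sees no evidence and has no message to withhold. Its only choice is which string to hand over.

Ordinary keys leave no room for a bait, since the broker can check them. Making keys uncheckable is not enough either. The broker can try them on a few correct players without signing anything contradictory, and give up if they do not work. So a fake credential must work once, or nobody is lured into the trap. It must never work twice, or the attack succeeds. And it is only a string, which the broker can copy at will.

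### 1.1 Our result

We show that such fakes exist, and we find their exact price. Let $r\ge2$ be the number of possible decisions, and put

$$f=k+t,\qquad d=n-2t_0,\qquad m=f-d+1,\qquad w=d-m\min\{1,d/k\}.$$

Define

$$\mathcal L^*=\frac{\mathcal G}{k}\cdot\frac mw\cdot\beta,\qquad\text{where}\qquad\beta=\min\Big\{r,\ \frac{n-f}{n-t_0-f}\Big\}.$$

A *baiting strategy* lets a team of rational members hand over fakes so that, whatever the broker does, consensus is reached and each of them expects at least the loot it gives up. Protocols must tolerate $t_0$ Byzantine players, create no money and never fine a correct player. Section 2 gives the definitions.

**Main theorem.** *Let $t\le t_0$ and $n-2t_0\le k+t<n-t_0$. In the model of Section 2, where players are authenticated only by transferable credentials:*

1. *If credentials are checkable, no protocol has a baiting strategy, whatever the deposit.*
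2. *Whatever the setup, a protocol with a baiting strategy needs a deposit of at least $\mathcal L^*$ per player.*
3. *If also $n>k+t+\frac32t_0$, then DECOY has a baiting strategy for every deposit of at least $\mathcal L^*$. It uses a trusted setup, ideal signatures and a memoryless oracle, and its code does not depend on $k$ or $t$.*

Each factor has a meaning. A team needs $m$ members, each of whom gives up $\mathcal G/k$. The broker can limit the expected number of forfeited deposits to $w$. A fake that never works twice survives the first trial with probability at most $1/\beta$.

For $n=3t_0+1$, $t=t_0$ and $r\ge n$, the bound takes the following values.

| $k$ | $k+t$ | $\mathcal L^*$ | Attained by DECOY |
|---|---|---|---|
| $1$ | $\approx n/3$ | $2\mathcal G/t_0$ | yes |
| $\lceil t_0/2\rceil$ | $\approx n/2$ | $(6+o(1))\mathcal G/t_0$ | yes |
| $t_0$ | $\approx 2n/3$ | $(t_0+1)\mathcal G$ | lower bound only |

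For comparison, TRAP asks for about $\mathcal G/t_0$ when members keep their keys.

### 1.2 Related work

TRAP [16] builds on robust equilibria [1], accountable consensus [7] and rewards for betrayal [9]. It is stated for $n>\max(\frac32k+3t,\,2(k+t))$. SNARE [17] extends it to coalitions below $5n/9$, and to about 73% of the players when $n=5t_0+1$. STAKE [15] reaches $k+t<2n/3$ in a repeated game where network partitions are hard to create. These two protocols cover larger coalitions than DECOY. In all three, however, baiters send their own commitments during the attack. Theorem 3.2 shows that none of them has a baiting strategy against a broker once its channels are authenticated by checkable keys.

Srivastava and Gujar [18] point out a second, insecure equilibrium of TRAP. Chung and Liu-Zhang [6] study how validators can coordinate an equivocation attack without risk. Closest in spirit, Kelkar et al. [14] study whistleblowing against colluders who use contracts to penalize defectors, and rule out unconditional security there. Our broker has no such contracts and controls the members' identities instead. Individual cryptography [11] and secret sharing with snitching [12] prevent colluders from hiding behind a distributed computation, whereas our members openly give their secrets to one party.

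Handing a fake credential to a coercer is the idea behind the elections of Juels, Catalano and Jakobsson [13]. Their fakes never count, and ours must count on one side of a partition. We also reuse TRAP's predecisions and its second consensus among unexposed players, Tendermint's voting rule [3] with Buterin's slashing conditions [4], and the common-core technique [5]. To our knowledge, the fakes that work once and the bound $\mathcal L^*$ are new.

### 1.3 Roadmap

Section 2 defines the model. Section 3 proves the two impossibility results. Section 4 describes and analyzes DECOY, and Section 5 concludes.

## 2 Preliminaries

The players are $N=\{1,\dots,n\}$, with $n>3t_0$ and $t_0\ge1$. Inputs and decisions lie in a finite set of $r\ge2$ values. A *quorum* is a set of $q=n-t_0$ players. Two quorums share at least $d=n-2t_0$ players.

Time is discrete, clocks are synchronized, and finitely many steps occur in each tick. In every run, the delays between correct players have a finite bound that the players do not know.

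**Cryptography.** A trusted setup draws a private *credential* for each player and an *oracle*, which is a fixed function that anyone may query. Public keys are a special case of an oracle. Since the oracle has no memory, it cannot carry information across a partition. Channels do not identify senders, so whoever holds the credential of $i$ can do all that $i$ can. Credentials are *checkable* if some procedure with access to the oracle accepts each player's credential and no other string in its place.

We idealize cryptography. Signatures cannot be forged. DECOY's secrets are uniform points of $\mathbb R/\mathbb Z$, so that a guess succeeds with probability zero. All guarantees hold with probability one.

**Failure model.** An *adversary holding* $C\subseteq N$ receives the credentials of $C$, and the other players are correct. It chooses the inputs, schedules and injects messages, and sees all messages and outputs. It does not see the credentials or coins of correct players.

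**Deposits.** Every player has a locked deposit $\mathcal L$. A player outputs at most one decision and keeps running afterwards. It may also output one *settlement*, which is a vector $\pi\in\mathbb R^n$ with $\pi_i\ge-\mathcal L$ and $\sum_i\pi_i\le0$. Player $i$ is *fined* if $\pi_i<0$. Payments follow the settlement of the lowest-numbered correct player, and are zero if it outputs none. In DECOY all correct players output the same settlement.

**Definition 2.1 (admissible protocol).** A protocol is *admissible* for coalitions of size $f$ if it has two properties.

- *$t_0$-immunity.* Against an adversary holding at most $t_0$ players, all correct players decide the same value. If all players are correct, this value is an input.
- *Lossfree settlement.* Against an adversary holding at most $f$ players, no correct player outputs a settlement that fines a correct player.

**Coalitions.** Fix a coalition $C=K\sqcup T$ of $k$ rational and $t\le t_0$ Byzantine players, with $d\le f=k+t<q$. Let $H=N\setminus C$ and $s=q-f$. Every quorum contains at least $s$ correct players, and

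$$|H|=t_0+s,\qquad 1\le s\le t_0,\qquad 1\le m\le\min\{k,t_0\},\qquad w\ge d-m>0.$$

As in [16], members know $K$ and $T$, rational players want termination, and a disagreement is worth a net amount $g=\mathcal G/k>0$ to each of them.

**Delegation.** Before the run, each member surrenders a string to the broker. A *plan* $\phi$ is an adversary that receives these strings in place of the credentials of $C$.

Since rational players want termination, a plan must keep one *faithful copy* of each $i\in K$. This is a process that runs the code of $i$ on the surrendered string. Messages among faithful copies and correct players obey the delay bound. The plan may do anything else besides, with any of the strings. We write $p(\phi)$ for the probability that two correct players decide differently when all members surrender their true credentials.

A *bait* is a nonempty team $M\subseteq K$ together with a randomized procedure that turns the team's credentials into the strings it surrenders. The other members surrender their true credentials. The plan releases the team at a finite time of its choice. From then on the team may read all messages and send its own, subject to the delay bound.

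**Definition 2.2 (baiting strategy).** A *baiting strategy* for $(K,T)$ is a finite nonempty set of baits such that every plan $\phi$ satisfies the following.

- *Baiting-agreement.* Under each bait of the set, all correct players decide the same value.
- *Baiting-dominance.* Under some bait of the set, each member $i$ of the team has $\mathbb E[\pi_i]\ge g\,p(\phi)$.

The names come from [16]. Note that the team acts jointly, and that its reward is compared with the loot alone. Further bribes or threats from the broker are outside the model.

## 3 Baiting Impossibility with Checkable Keys or Small Deposits

In this section we fix an admissible protocol. We start with the two consequences of admissibility that the proofs use.

**Lemma 3.1.**

*(a) Suppose that $q$ processes run the code of distinct players, with true credentials and a common input $v$. If they hear only from each other, with bounded delays, then they all decide $v$.*

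*(b) Let $M$ be the team of a bait, and let $D\subseteq C$. Suppose that a plan uses the string of each member outside $M\cup D$ only to run one faithful copy. Then $\sum_{i\in M}\pi_i\le|D\setminus M|\,\mathcal L$.*

*Proof.* (a) The processes decide, because the other $t_0$ players could be Byzantine and silent. Up to any finite time, the others could also be correct and slow, with input $v$. So the decision is $v$.

(b) An adversary holding only $M\cup D$ produces the same run by executing the bait and the plan itself, with the remaining members as correct players. Hence nobody outside $M\cup D$ is fined. The claim follows from $\sum_i\pi_i\le0$ and $\pi_i\ge-\mathcal L$. ∎

**Trials.** Fix a time $\theta$. Let $A\subseteq H$ have size $s$, and let $v$ be a value. In the *trial* $(A,v)$, the broker runs one copy of each member of $C$ on its surrendered string. These copies and the players of $A$ have input $v$. Until time $\theta$ they hear only from each other, with delay one. The trial *succeeds* if all of $A$ decide $v$ by time $\theta$. With true credentials, Lemma 3.1(a) shows that the probability of success tends to one as $\theta\to\infty$.

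All plans below end in the same way. At some finite time the plan keeps one copy of each member, stops any others, restores the network and releases the team.

**Theorem 3.2.** *If credentials are checkable, then no admissible protocol has a baiting strategy, for any $\mathcal L$.*

*Proof.* Choose disjoint $s$-sets $A,B\subseteq H$ and values $v\ne v'$. The plan $\phi_\theta$ checks all surrendered strings. If all are accepted, it runs the trials $(A,v)$ and $(B,v')$ side by side. Otherwise it runs a single copy of each member. Then $p(\phi_\theta)\to1$.

Suppose that a bait of a baiting strategy surrenders only true credentials with probability $\gamma>0$. It then allows a disagreement with probability at least $\gamma-(1-p(\phi_\theta))$, which is positive for large $\theta$. This contradicts baiting-agreement.

So under each bait the check fails almost surely, and the plan runs single copies. Lemma 3.1(b) with $D=\emptyset$ gives $\sum_{i\in M}\pi_i\le0$. This contradicts baiting-dominance as soon as $p(\phi_\theta)>0$. ∎

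We now allow any setup. The bound rests on the following extension of the Erdős–Ko–Rado theorem.

**Hilton's theorem [8].** *Let $\mathcal F_1,\dots,\mathcal F_r$, with $r\ge2$, be possibly empty families of $s$-subsets of a set of size $\nu\ge2s$. Suppose that $A\cap B\ne\emptyset$ whenever $A\in\mathcal F_u$, $B\in\mathcal F_v$ and $u\ne v$. Then*

$$\sum_v|\mathcal F_v|\le\max\Big\{\binom\nu s,\ r\binom{\nu-1}{s-1}\Big\}.$$

**Lemma 3.3.** *Consider a bait with team $M$ that satisfies baiting-agreement for every plan. Fix $\theta$, and let $\alpha$ be the probability that a uniformly random trial succeeds under this bait. Then $\alpha\le1/\beta$. If $|M|<m$, then $\alpha=0$.*

*Proof.* Sample the setup and the surrendered strings once. Then run every trial separately, with independent coins. Let $\mathcal F_v$ be the family of sets $A$ for which $(A,v)$ succeeds.

If $A\cap B=\emptyset$ and $v\ne v'$, some plan runs $(A,v)$ and $(B,v')$ side by side, with the same joint distribution. By baiting-agreement, almost surely they do not both succeed. There are finitely many such pairs, so Hilton's theorem applies almost surely, with $\nu=n-f$. Dividing by the number $r\binom\nu s$ of trials and taking expectations gives

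$$\alpha\le\max\{1/r,\ s/\nu\}=1/\beta.$$

Now let $|M|<m$, and suppose that some trial $(A,v)$ succeeds with positive probability. The set $C\setminus M$ contains a set $D$ of $d$ members, whose credentials are true. Next to the trial, let a plan connect $H\setminus A$ with second copies of $D$, all with an input $v'\ne v$. These are $t_0+d=q$ processes. By Lemma 3.1(a), they decide $v'$ with probability arbitrarily close to one if the plan waits long enough. A disagreement then has positive probability, which is a contradiction. ∎

**Theorem 3.4.** *If an admissible protocol has a baiting strategy for $(K,T)$, then $\mathcal L\ge\mathcal L^*$.*

*Proof.* The broker picks a set $D\subseteq C$ of size $d$. If $k\le d$, it takes a fixed set that contains $K$. If $k>d$, it takes a uniformly random $d$-subset of $K$. In both cases, every team $M$ with $|M|\ge m$ satisfies

$$\mathbb E|D\setminus M|=d-|M|\min\{1,d/k\}\le w.$$

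Independently, the broker runs a uniformly random trial $(A,v)$. Meanwhile the players of $H\setminus A$ and second copies of $D$ have an input $v'\ne v$ and hear nothing. If the trial fails, the broker discards the second copies unused. If it succeeds, the broker connects these $q$ processes to each other until a later time $\theta'$. The copies kept at the end are those of the trial.

Call this plan $\phi$. By Lemma 3.1(a), we can choose $\theta$ and then $\theta'$ to make $p(\phi)$ arbitrarily close to one.

Take the bait that baiting-dominance provides for $\phi$. When the trial fails, the run is that of a plan with single copies, so the team receives at most zero in total by Lemma 3.1(b). When the trial succeeds, the team receives at most $|D\setminus M|\,\mathcal L$. Success is independent of $D$, so

$$|M|\,g\,p(\phi)\le\alpha\,\mathcal L\;\mathbb E|D\setminus M|.$$

The left side is positive, so $\alpha>0$. Lemma 3.3 now gives $|M|\ge m$ and $\alpha\le1/\beta$. Hence $m\,g\,p(\phi)\le w\mathcal L/\beta$. Let $p(\phi)$ tend to one. ∎

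## 4 DECOY: Baiting with the Optimal Deposit

DECOY has three components.

1. A consensus component outputs a *predecision*. Conflicting predecisions yield proofs of fraud.
2. A baiting component turns a predecision into a decision through a vote whose validity only the oracle can judge.
3. A financial component fines the players who cast valid votes for two values, and finds the team to be paid.

### 4.1 Overview: a credential that works once

The team secretly picks a correct player $h$, its *handler*. It alters its credentials so that its votes count only alongside the vote of $h$. The handler is unaware of its role. Since it votes once, the fakes work for at most one value.

> **Example.** Take $n=7$, $t=t_0=2$ and $k=1$. To cause a disagreement, the broker must split the four correct players into two pairs and vote with all three credentials on both sides. With probability $1/2$, the handler is in the pair that the broker tries first. That pair decides, and the broker turns to the other pair. There the fake fails, but the two Byzantine members have now cast valid votes for both values. The baiter expects $\frac12\cdot2\mathcal L$, which matches $\mathcal L^*=\mathcal G$.

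In general, the broker has three further options, and the protocol answers each.

- It could try the credentials on many sets of players, all for the same value. We force all these attempts to share $s$ correct voters.
- It could spoil its own votes and inspect those of the team at no risk. We let the oracle reveal only whether a whole ballot passes, until it is too late for more information to help.
- It could pose as a team of baiters and take the reward. We hide the team's name in the fakes, and show that the real team outnumbers any impostor.

Let $F$ be the largest integer with $n>F+\frac32t_0$. Then $F\ge d>t_0$ and $q-F>F-d$. Throughout this section, the adversary holds at most $F$ players. Correct players and faithful copies broadcast every message they sign and relay every signed message they receive. They ignore malformed messages.

### 4.2 Consensus component: predecisions and proofs of fraud

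We use two instances of the following routine, with separately labelled messages. A *certificate* is a set of signatures on one statement. In the first instance, the signers must form a quorum. In the second, they must form a *panel*, defined below.

View $e=1,2,\dots$ consists of three slots of $e$ ticks. Leaders rotate. The following steps occur at the ends of the three slots.

1. The leader proposes $(e,x,e')$. Here $e'<e$ is the highest view for which it holds a prepare certificate, which it attaches, and $x$ is the value of that certificate. If it holds none, it takes $e'=0$ and its own input $x$, provided it has one.
2. A player signs $\mathrm{prepare}(e,x,e')$ for one proposal of the leader, unless it has signed a commit in a view strictly between $e'$ and $e$.
3. A player that holds a certificate on some $\mathrm{prepare}(e,x,\cdot)$ signs $\mathrm{commit}(e,x)$ for one such $x$.

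A player outputs the value of the first commit certificate it holds, and continues to take part.

An *offence* is a pair of messages signed by one player in one instance. It consists either of two different prepares for one view, or of $\mathrm{commit}(e,\cdot)$ and $\mathrm{prepare}(e_2,\cdot,e')$ with $e'<e<e_2$. Correct players commit no offence. A *proof of fraud* is an offence in the first instance. A *panel* is a set of $n-F$ players, accompanied by proofs of fraud against $d$ players outside it.

**Lemma 4.1.** *Every quorum contains a correct player. A panel shares a correct player with every quorum and with every panel.*

*Proof.* Of the $F$ players outside a panel, at most $F-d$ are correct. A quorum contains at least $q-F$ correct players. A panel contains at least $(n-F)-(F-d)=2(q-F)$. Both numbers exceed $F-d\ge0$. ∎

**Lemma 4.2.** *In either instance, the following hold.*

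*(a) Suppose that there are commit certificates for two values. Then there are two certificates, each being one of these or held by a correct player, that together contain an offence of each common signer.*

*(b) Let $W$ consist of the correct players and any number of faithful copies. Suppose that eventually all correct players have inputs and the signatures of $W$ suffice for a certificate. Then all of $W$ output.*

*Proof.* (a) Let the certificates be on $\mathrm{commit}(e,x)$ and $\mathrm{commit}(e^*,x^*)$, with $e\le e^*$. Each has a correct signer, who holds the corresponding prepare certificate. Let $e_2\ge e$ be the least view for which a correct player ever holds a certificate on some $\mathrm{prepare}(e_2,x_2,e')$ with $x_2\ne x$.

If $e_2=e$, take the two prepare certificates of view $e$. Otherwise, a correct signer of $\mathrm{prepare}(e_2,x_2,e')$ saw either $e'=0$ or a prepare certificate for $x_2$ in view $e'<e_2$. By minimality, $e'<e$. Take this certificate of view $e_2$ and the commit certificate of view $e$.

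(b) Take a late view whose slots exceed the delay bound and whose leader is correct. Any member of $W$ that signed a commit earlier has relayed the corresponding prepare certificate. The leader receives it during the first slot. So no member of $W$ has committed after the view $e'$ that the leader names. The leader signs a single proposal, and all of $W$ prepare it and then commit it. ∎

Part (b) holds even if the broker signs other messages with the keys of the faithful copies.

### 4.3 Baiting component: ballots and fake credentials

**Credentials.** The credential of player $i$ consists of a signing key, a point $a_i$ and a vector $b_i=(b_{i,j})_{j\in N}$. All these points are independent and uniform in $\mathbb R/\mathbb Z$. The oracle knows them.

**Ballots.** We use four kinds of objects, each for a value $v$.

- A *vote* is a signed pair $(v,y)$, where $y\in(\mathbb R/\mathbb Z)^N$.
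- An *echo* is a signed message that encloses votes for $v$ from a quorum.
- A *digest* is a signed message that encloses echoes for $v$ from a quorum.
- A *ballot* consists of digests for $v$ from a quorum, and any further votes for $v$.

For a ballot $X$, let $P(X)$ be the set of players with a vote anywhere in $X$. A vote $(v,y)$ of player $i$ *counts* in $X$ if

$$y_j=b_{i,j}\quad\text{for all }j\notin P(X).$$

Let $V(X)$ be the set of players with at least one vote in $X$ that counts. The ballot *passes* if $|V(X)|\ge q$.

**Algorithm 1: DECOY for player $i$.**

1. Run the first instance on the input. Its output $v$ is the predecision.
2. Sign the vote $(v,b_i)$. Sign one echo and then one digest for $v$, each as soon as possible.
3. On holding digests for $v$ from a quorum, broadcast a ballot with all known votes for $v$. Repeat whenever a new vote for $v$ arrives.
4. At any time, unless frozen, sign a *receipt* for every ballot received, whatever its value.
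5. On holding receipts for a ballot from a quorum, call Test. If the ballot passes, decide its value, unless already decided.
6. On holding proofs of fraud against $d$ players, *freeze*. Sign one *report*, which lists all ballots for which $i$ has signed receipts.
7. On holding reports from a panel, form a *dossier* from these reports, the panel's proofs of fraud and a default value, namely the input of $i$. Use it as input to the second instance.
8. When the second instance outputs a dossier, call Audit. Output the settlement, and decide the returned value unless already decided.

**The oracle.** It answers two kinds of calls. It rejects any query that lacks the required signatures, and we do not count such queries as calls.

- **Test** takes a ballot with receipts from a quorum, and says whether it passes.
- **Audit** takes a dossier with a commit certificate of the second instance. It returns the least value that has a passing ballot in the dossier, or the default if there is none. It also returns the settlement described next.

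A ballot is *inspected* when it is tested, or when a dossier that contains it is audited.

**The settlement.** Give each nonempty set $M'\subseteq N$ a distinct positive integer $\langle M'\rangle$. A player is *guilty* if it lies in $V(X)\cap V(X')$ for two ballots of the dossier with different values. A player $i$ that is not guilty *endorses* $M'$ if some vote of $i$ in the dossier has

$$y_j=b_{i,j}+\langle M'\rangle a_i\quad\text{for some }j.$$

Every guilty player pays $\mathcal L$. If one set has strictly more endorsers than every other set, its members share these payments equally. Otherwise the payments are burned.

**Lemma 4.3.**

*(a) At most one dossier is audited. It contains every ballot that is ever tested.*

*(b) Suppose that a correct player or faithful copy freezes, or that two such processes predecide differently. Then all correct players decide, and they output the same settlement.*

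*(c) If two correct players decide differently, then passing ballots for two values are inspected.*

*Proof.* (a) By Lemmas 4.2(a) and 4.1, two committed dossiers would imply an offence of a correct player. For a tested ballot, the quorum of receipts shares a correct player with the panel of reports. That player signed its receipt before freezing, so its report lists the ballot.

(b) In both cases, all correct players obtain proofs of fraud against $d$ players by relaying. In the second case these come from Lemma 4.2(a). So all correct players report, and any $n-F$ of them form a panel. By Lemma 4.2(b), they all obtain a dossier, which is unique.

(c) By (a), all decisions from Audit are equal. If some player decides from Test, then any audited dossier contains a passing ballot. So every decision is the value of an inspected passing ballot. ∎

**Lemma 4.4.** *Let $W$ consist of the correct players and the faithful copies, with $|W|\ge q$. Suppose that their votes count in every ballot that contains the votes of all correct players. Then all correct players decide.*

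*Proof.* All of $W$ predecide, by Lemma 4.2(b). By Lemma 4.3(b), we may assume that they predecide the same value and never freeze. They then all sign votes, echoes and digests. Eventually a correct player broadcasts a ballot with the votes of all of $W$. This ballot passes, and all of $W$ sign receipts for it. ∎

**Theorem 4.5.** *DECOY is admissible for coalitions of size up to $F$.*

*Proof.* A correct player votes once, so it is never guilty. Passing ballots for two values require $d>t_0$ players who voted for both. Thus Lemma 4.3(c) gives agreement against $t_0$ faults, and Lemma 4.4 gives termination. If all players are correct, nobody freezes, and the decision is some leader's input. ∎

**The bait.** Now fix the coalition $C=K\sqcup T$, with $d\le f\le F$. A team $M\subseteq K$ of size $m$ picks one handler $h$ uniformly from $H$. Each $i\in M$ surrenders its true signing key, a fresh uniform point $\hat a_i$, and the vector $\hat b_i$ given by

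$$\hat b_{i,h}=b_{i,h}+\langle M\rangle a_i,\qquad\hat b_{i,j}=b_{i,j}\quad(j\ne h).$$

The team does nothing else. For $i\notin M$, put $\hat a_i=a_i$ and $\hat b_i=b_i$.

The hatted points are independent and uniform. They are also independent of $h$ and of $(a_i)_{i\in M}$. So we may sample them first, and then define $b_{i,h}=\hat b_{i,h}-\langle M\rangle a_i$ for $i\in M$. Let $\hat V(X)$ be defined like $V(X)$, with $\hat b$ in place of $b$.

**Lemma 4.6.** *Under the bait, almost surely every ballot $X$ of the run satisfies*

$$V(X)=\begin{cases}\hat V(X)&\text{if }h\in P(X),\\ \hat V(X)\setminus M&\text{otherwise,}\end{cases}$$

*and no member of $M$ endorses a set other than $M$.*

*Proof.* Fix all randomness except $(a_i)_{i\in M}$. These points affect the run only through the answers of Test and Audit, which lie in a finite set. Each point that appears in a vote is determined by finitely many earlier answers. So all such points lie in a countable set that does not depend on $(a_i)_{i\in M}$.

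For an integer $z\ne0$, the point $za_i$ is uniform. Hence, almost surely, no vote satisfies

$$y_j-\hat b_{i,j}=za_i\quad\text{with }i\in M,\ j\in N,\ z\ne0.$$

Taking $j=h$ and $z=-\langle M\rangle$ shows that no vote of $i\in M$ has $y_h=b_{i,h}$. So such votes never count when $h\notin P(X)$. When $h\in P(X)$, coordinate $h$ is not examined. This proves the formula.

An endorsement of $M'\ne M$ by $i\in M$ would give $z=\langle M'\rangle$ if $j\ne h$, and $z=\langle M'\rangle-\langle M\rangle$ if $j=h$. Both are nonzero. ∎

**Theorem 4.7 (baiting-agreement).** *Under the bait and any plan, all correct players decide the same value, and no member of $M$ is fined.*

*Proof.* Let $X$ and $X'$ be ballots for different values. The handler votes once, so it is absent from one of them. By Lemma 4.6, $V(X)\cap V(X')$ contains no member of $M$. Thus no member of $M$ is guilty.

This intersection contains no correct player either, so it has at most $f-m=d-1$ elements. Hence $X$ and $X'$ cannot both pass. Agreement follows from Lemma 4.3(c).

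The correct players and faithful copies number at least $n-t\ge q$. They vote with the vectors $\hat b_i$, which count whenever $h\in P(X)$. Termination follows from Lemma 4.4. ∎

### 4.4 Financial component: the expected reward

It remains to show that the broker falls into the trap often enough. The first step is that it gains nothing from testing many ballots for one value.

**Lemma 4.8 (common core).** *Suppose that ballots for two values $v$ and $v'$ are formed in a run. Then some set $S\subseteq H$ of size $s$ satisfies $S\subseteq P(X)$ for every ballot $X$ for $v$ in that run.*

*Proof.* Let $U$ be the set of correct players who vote for $v$. At least $s$ correct players vote for $v'$, so $|U|\le t_0$. The condition $n>f+\frac32t_0$ says that $t_0<2s$. Hence $|U|<2s$.

Let $U'\subseteq U$ be the set of those who sign a digest. Each of their digests encloses the echoes of at least $s$ members of $U$. So the unique echo of some $u\in U$ lies in at least $s|U'|/|U|$ of these digests. The number of them that omit it is at most

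$$|U'|\,(1-s/|U|)\le|U|-s<s.$$

Every ballot for $v$ contains the digests of at least $s$ members of $U'$. It therefore contains the echo of $u$. Take for $S$ any $s$ correct voters in that echo. ∎

**Theorem 4.9 (baiting-dominance).** *For every plan $\phi$, there is a team $M\subseteq K$ of size $m$ whose bait gives each $i\in M$*

$$\mathbb E[\pi_i]\ge\frac{s}{n-f}\cdot\frac{w\mathcal L}{m}\cdot p(\phi).$$

*If $k\le d$, every team of size $m$ has this property.*

*Proof.* We couple two runs of $\phi$ with the same coins and the same surrendered strings. In the *truthful run*, the hatted points are the true secrets. In the *baited run*, they are the result of the bait. The truthful run does not depend on $M$ or $h$, and it ends in disagreement with probability $p(\phi)$. The two runs coincide for as long as the oracle's answers do.

*The critical call.* Suppose that the truthful run ends in disagreement. By Lemma 4.3(c), there is a first call after which passing ballots for two values have been inspected. We name it the critical call. No Audit call precedes it: by Lemma 4.3(a), an audit inspects every ballot that is ever inspected.

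So all earlier calls are tests, and those that pass have a common value. Choose passing ballots $X$ and $X'$, inspected by the end of the critical call, for values $v\ne v'$. Choose them so that $v$ is the value of the earlier passing tests, if there are any. Let $S$ be the core for $v$ from Lemma 4.8, and put

$$D=\hat V(X)\cap\hat V(X').$$

Then $D\subseteq C$ and $|D|\ge d$. All these objects depend only on the truthful run. Given that run, the event $h\in S$ has probability $s/(n-f)$. Assume that it occurs.

*The broker notices nothing.* Consider in order the tests before the critical call. One that fails in the truthful run also fails in the baited run, because $V\subseteq\hat V$. One that passes is for $v$, so its ballot contains the vote of $h$. By Lemma 4.6, it passes in the baited run too.

Thus the critical call is also made in the baited run, and $X$ and $X'$ are inspected there. These ballots contain votes of correct players for different values. By Lemma 4.3(a) and (b), the correct players output the settlement of a dossier that contains both.

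*The right team is paid.* Since $h\in P(X)$, we have $h\notin P(X')$. By Lemma 4.6, every player of $D\setminus M$ is guilty. Every $i\in D\cap M$ lies in $\hat V(X')$, so it has a vote in $X'$ with

$$y_h=\hat b_{i,h}=b_{i,h}+\langle M\rangle a_i.$$

It is not guilty, so it endorses $M$. Hence $M$ has at least $|D\cap M|$ endorsers.

Correct players almost surely endorse nothing, guilty players endorse nothing, and members of $M$ endorse no other set. So the endorsers of any other set lie in $C\setminus(D\cup M)$. Their number is at most

$$f-|D|-m+|D\cap M|\le|D\cap M|-1.$$

Therefore $M$ wins, and each of its members receives at least $|D\setminus M|\,\mathcal L/m$.

*Averaging.* In all other runs, members of $M$ receive at least zero, by Theorem 4.7. Let $I$ be the indicator of disagreement in the truthful run. For $i\in M$ we have shown that

$$\mathbb E[\pi_i]\ge\frac{s}{n-f}\cdot\frac{\mathcal L}{m}\cdot\mathbb E\big[I\cdot|D\setminus M|\big].$$

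If $k\le d$, then $|D\setminus M|\ge d-m=w$ for every team. If $k>d$, draw $M$ uniformly among the $m$-subsets of $K$. Each player of $D$ lies in $M$ with probability at most $m/k$. So the mean of $|D\setminus M|$ is at least $d(1-m/k)=w$. Some team therefore has $\mathbb E[I\cdot|D\setminus M|]\ge w\,p(\phi)$. ∎

**Theorem 4.10.** *Let $t\le t_0$, $k+t\ge n-2t_0$ and $n>k+t+\frac32t_0$. In the model of Section 2, an admissible protocol with a baiting strategy for $(K,T)$ exists if and only if $\mathcal L\ge\mathcal L^*$.*

*Proof.* Necessity is Theorem 3.4. In the stated range,

$$2\le\frac{n-f}{s}=1+\frac{t_0}{s}<3.$$

If $r\ge3$, then $\beta=(n-f)/s$. By Theorems 4.5, 4.7 and 4.9, DECOY is admissible and the baits of all teams of size $m$ form a baiting strategy.

If $r=2$, then $\beta=2$, and we use the following binary version of DECOY. Index the coordinates of $b_i$ and $y$ by the two values. A vote $(v,y)$ of $i$ counts if $y_v=b_{i,v}$. The proofs of Lemmas 4.3 and 4.4 and of Theorem 4.5 are unchanged.

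The team picks $h$ uniformly from the two values and alters coordinate $h$ as before. After its release, it follows one more rule. If all correct players have voted for $h$, then each $i\in M$ broadcasts the vote $(h,b_i)$ with its true vector.

Until this rule fires, Lemma 4.6 holds with the condition "$h\in P(X)$" replaced by "$X$ is not for $h$". Of two ballots for different values, one is for $h$. So if the rule never fires, agreement and the team's innocence follow as in Theorem 4.7. If it fires, no ballot for the other value ever exists, and both are immediate.

For termination, follow the proof of Lemma 4.4. If the common predecision is not $h$, the votes of the faithful copies count. If it is $h$, the rule fires, and the team's true votes enter a later ballot by step 3.

Finally, in the proof of Theorem 4.9, replace the event $h\in S$ by the event $h=v'$, which has probability $1/2$. The rule cannot fire while the two runs coincide, nor after the critical call, because some correct player votes for $v$. The rest of that proof is unchanged, and gives $\mathbb E[\pi_i]\ge w\mathcal L\,p(\phi)/(2m)$. ∎

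If $\mathcal L>\mathcal L^*$, every member of the team expects strictly more from the bait than from the loot whenever $p(\phi)>0$.

**Corollary.** *Let $n=3t_0+1$. With the deposit $6\mathcal G/t_0$, DECOY has a baiting strategy for every coalition with $t\le t_0<k+t\le n/2$. If $r\ge3$, no admissible protocol achieves this with a smaller constant for all large $t_0$.*

*Proof.* Here $n>f+\frac32t_0$ is equivalent to $f\le n/2$. We have $m\le k$, $\beta<3$ and $w\ge d-m=s>t_0/2$. Hence $\mathcal L^*<6\mathcal G/t_0$.

For $t=t_0$ and $k=\lceil t_0/2\rceil$, we have $m=k$ and $w=s=\lfloor t_0/2\rfloor+1$. If $r\ge3$, this gives $\mathcal L^*=\mathcal G(t_0+s)/s^2=(6+o(1))\mathcal G/t_0$. ∎

## 5 Conclusion

A coalition that collects its members' keys defeats every baiting protocol whose players are identified by checkable keys alone. With a trusted setup and an ideal memoryless oracle, fake credentials restore baiting for $n>k+t+\frac32t_0$, and the least deposit is exactly $\mathcal L^*$.

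Two questions remain open. The first concerns coalitions with $n-\frac32t_0\le k+t<n-t_0$. There the lower bound still holds, but we do not know whether any finite deposit suffices. The second is to replace the oracle by a concrete scheme. It evaluates a fixed function of secrets from the setup, so a universal thresholdizer [2] is a natural candidate. We have not carried out that computational reduction.
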